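\documentclass[11pt]{article}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\op}{\mathrm{op}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharpness and Spurious Minima in $\ell_1$ Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A standard nonconvex approach to robust principal component analysis minimizes
the entrywise loss $\|XX^\top-Y\|_1$ over $n\times r$ matrices $X$. In rank one
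and without outliers, this loss has no spurious local minima, and it grows at a
known linear rate in the $\ell_1$ distance from the solution. Whether these two
properties extend to higher rank has been open. We answer both questions.
Sharpness extends. It holds globally and in every rank, with a constant that is
optimal up to a factor $2\sqrt3$ under incoherence. This proves a quantitative
form of a conjecture of Charisopoulos et al. The benign landscape does not
extend. In every rank $r\ge2$, an open set of outlier-free matrices has spurious
local minima, for both the symmetric and the rectangular factorization. With
outliers the failure is widespread. Every incoherent matrix acquires a spurious
minimum from a vanishing fraction of randomly located outliers with suitable
values. For Gaussian factors, independent gross outliers at any small fixed rate
create one as soon as positive signs are more likely than negative ones.
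\end{abstract}

\section{INTRODUCTION}

Robust principal component analysis (PCA) seeks a low-rank matrix $M=ZZ^\top$
from an observation $Y=M+S$ in which a few entries are grossly wrong. The most
direct formulation keeps the factorization and uses the absolute loss,
\[
 f(X)=\|XX^\top-Y\|_1=\sum_{i,j}|\ip{x_i}{x_j}-Y_{ij}|.
\]
It has only $nr$ variables and needs no estimate of the number of outliers.
However, it is neither convex nor smooth, and it is minimized by local search.

Two geometric properties would justify this practice. The first is
\emph{sharpness}: the loss should grow linearly with the distance from the
solution, at a rate comparable to its Lipschitz constant. The second is a
\emph{benign landscape}: every local minimum should be global, as it is for the
squared loss. Both are known for $r=1$ and $S=0$. To our knowledge, both have
remained open for $r\ge2$, even when $S=0$.

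We show that the first property always holds. If $Z$ has incoherence $\mu$ and
smallest singular value $\sigma_r$, then every $X\in\R^{n\times r}$ satisfies
\[
 \|XX^\top-ZZ^\top\|_1\ \ge\
 \sigma_r\sqrt{\frac{n}{3\mu r}}\ \min_{Q\in O(r)}\sum_{i=1}^n|x_i-Qz_i|.
\]
Nothing is assumed about $X$, and the dependence on $(n,\mu,r,\sigma_r)$ cannot
be improved.

We then show that the second property fails. Six unit vectors in the plane give
a spurious local minimum with $S=0$, and the example extends to open sets in
every rank $r\ge2$. Once outliers are present, no special low-rank matrix is
needed. We obtain spurious minima for every incoherent $Z$ under the usual
random-support model, and for Gaussian $Z$ with outliers that are independent
of $Z$.

The two answers are connected. At our spurious minima the rows split into two
halves. Each half is fitted correctly, or nearly so, but the halves are
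misaligned. Sharpness makes each half rigid, and the residuals between the halves
are too weak to deform it.

\paragraph{Robust PCA.}
Convex programs and projection methods recover $M$ under incoherence
\citep{candes2011,chandrasekaran2011,netrapalli2014}, and smooth factorized
objectives have benign landscapes \citep{baldi1989,ge2017}. Our subject is the
factorized absolute loss, which has long been used in computer vision
\citep{ke2005}.

\paragraph{Sharpness.}
\citet[Section~8]{charisopoulos2021} identify the sum of row norms as the
natural distance for $f$. They conjecture sharpness in that distance and prove a
local bound in rank one. \citet{ma2023} and \citet{gong2026} study local
optimality of the true factors in general rank under random corruption. Our bound
is global and deterministic. Its Euclidean counterpart is due to
\citet{tu2016}.

\paragraph{Landscapes.}
Spurious minima have been excluded in rank one for the outlier-free symmetric
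problem \citep{josz2018,guan2024}, for the outlier-free rectangular problem when
$M$ has no zero entries \citep{josz2022}, and for the nonnegative problem with
outliers \citep{fattahi2020}. We show that none of these statements holds in
general rank.

\paragraph{Pairwise $\ell_1$ objectives.}
For a fusion penalty, \citet{li2026} bound a centered vector by its pairwise
differences, and use a strict subgradient certificate to force a complete block
of differences to vanish. We use the same two devices with inner products in
place of differences. Here the first requires a different proof, and the second
is applied at a point that is not globally optimal.

Section~\ref{sec:model} fixes notation. Sections~\ref{sec:sharp}
and~\ref{sec:spurious} state the results, and Section~\ref{sec:computation}
gives their consequences for local search. The proofs are in the appendices.

\section{MODEL AND DEFINITIONS}
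\label{sec:model}

\subsection{The Factorized Absolute Loss}

The rows of $X$ are written $x_i$ and treated as column vectors, and $|x|$ is the
Euclidean norm. Put $\|X\|_{2,1}=\sum_i|x_i|$ and $\|X\|_{2,\infty}=\max_i|x_i|$.
The norm $\|\cdot\|_1$ is the sum of the absolute entries.

Let $Z\in\R^{n\times r}$ have rank $r$, let $M=ZZ^\top$, and let $Y=M+S$ with $S$
symmetric. We consider
\begin{equation}
\label{eq:problem}
 \min_{X\in\mathcal X_b}f(X),\qquad f(X)=\|XX^\top-Y\|_1,\qquad
 \mathcal X_b=\{X\in\R^{n\times r}:\|X\|_{2,\infty}\le b\},
\end{equation}
where $\|Z\|_{2,\infty}\le b\le\infty$. A local minimizer is \emph{spurious} if
it is not global. Since $f(XQ)=f(X)$ for $Q\in O(r)$, we measure distance by
\[
 d(X,Z)=\min_{Q\in O(r)}\|X-ZQ\|_{2,1}.
\]
We often use the elementary bounds
\begin{equation}
\label{eq:lipschitz}
 \|HH^\top\|_1\le\|H\|_{2,1}^2,\qquad
 \|XX^\top-X'X'^\top\|_1\le(\|X\|_{2,1}+\|X'\|_{2,1})\|X-X'\|_{2,1}.
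\end{equation}

\subsection{Incoherence}

Let $Z=U\Sigma V^\top$ be a thin singular value decomposition with singular
values $\sigma_1\ge\dots\ge\sigma_r$. The incoherence and condition number of $M$
are $\mu=(n/r)\|U\|_{2,\infty}^2$ and $\kappa=\sigma_1^2/\sigma_r^2$. Sharpness
is governed by
\[
 \omega(Z)=\min\{\|W\|_{2,\infty}:W\in\R^{n\times r},\ Z^\top W=I_r\}.
\]
Taking $W=U\Sigma^{-1}V^\top$ gives the first of the bounds
\begin{equation}
\label{eq:omega}
 \omega(Z)\le\frac1{\sigma_r}\sqrt{\frac{\mu r}{n}},\qquad
 \|Z\|_{2,\infty}\le\sigma_1\sqrt{\frac{\mu r}{n}}.
\end{equation}

\subsection{Traps}

A nonsmooth function may have local minima that are too shallow to matter. We
therefore keep track of the barrier around them.

\begin{definition}[Trap]
The loss $f$ has a \emph{trap of depth $h>0$} if there are a compact set
$\mathcal T\subset\R^{n\times r}$ and a point $X_0\in\mathcal T$ with
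$\|X_0\|_{2,\infty}\le\|Z\|_{2,\infty}$ such that
\[
 f\ge f(X_0)+h\ \text{ on }\partial\mathcal T,\qquad
 f\ge f(Z)+h\ \text{ on }\mathcal T.
\]
\end{definition}

A minimizer of $f$ over $\mathcal T\cap\mathcal X_b$ then lies in the interior of
$\mathcal T$. Hence \eqref{eq:problem} has a spurious local minimizer for every
admissible $b$. Moreover, any continuous path from $X_0$ to a factor of $M$ must
climb at least $h$ above $f(X_0)$.

\section{GLOBAL SHARPNESS}
\label{sec:sharp}

We begin with the outlier-free loss and then allow adversarial outliers.

\begin{theorem}[Sharpness in every rank]
\label{thm:sharp}
For every $Z\in\R^{n\times r}$ of rank $r$ and every $X\in\R^{n\times r}$,
\begin{equation}
\label{eq:sharp}
 \|XX^\top-ZZ^\top\|_1\ \ge\ \frac{d(X,Z)}{\sqrt3\,\omega(Z)}
 \ \ge\ \sigma_r\sqrt{\frac n{3\mu r}}\;d(X,Z).
\end{equation}
\end{theorem}

\begin{remark}[The size of the constant]
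\label{rem:constant}
The content of the theorem is the constant. Some positive constant follows from
the Euclidean bound of \citet{tu2016} and equivalence of norms, but it has order
$\sigma_r/\sqrt n$. This is smaller by a factor of order $n/\sqrt{\mu r}$.

The constant in \eqref{eq:sharp} is optimal up to $2\sqrt3$. Suppose
$k=n/(\mu r)\ge2$ is an integer, and let the columns of $Z$ be the normalized
indicators of $r$ disjoint sets of size $k$. Then $\sigma_r=1$. Add $t>0$ to one
nonzero entry to obtain $X$. Two equal rows of $Z$ are now at distance $t$, so
$d(X,Z)=t$, while $\|XX^\top-ZZ^\top\|_1\le2\sqrt k\,t+t^2$. Let $t\to0$.
\end{remark}

\begin{corollary}[Adversarial outliers]
\label{cor:outliers}
Suppose each row of $S$ has at most $\alpha n$ nonzero entries, $b<\infty$, and
$\alpha nb\,\omega(Z)\le1/17$. Then
\begin{equation}
\label{eq:sharp-outliers}
 f(X)-f(Z)\ge\frac{d(X,Z)}{3\,\omega(Z)}\qquad\text{for all }X\in\mathcal X_b.
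\end{equation}
For $b\le2\sigma_1\sqrt{\mu r/n}$, it suffices that
$\alpha\le1/(34\mu r\sqrt\kappa)$.
\end{corollary}

Thus the global minimizers are exactly the factors of $M$. By
\eqref{eq:lipschitz}, $f$ is $2nb$-Lipschitz on $\mathcal X_b$. For
$b\le2\sigma_1\sqrt{\mu r/n}$, the ratio of the Lipschitz constant to the
sharpness constant is therefore at most $12\mu r\sqrt\kappa$, whatever the value
of $n$. The order $1/(\mu r)$ for $\alpha$ is necessary, since at that level an
entire block of the matrix in Remark~\ref{rem:constant} can be overwritten.

\section{SPURIOUS LOCAL MINIMA}
\label{sec:spurious}

Sharpness identifies the global minimizers but does not exclude other local ones.
We now exhibit such minimizers in three settings.

\subsection{No Outliers}

Let $a_1,a_2,a_3\in\R^2$ be the unit vectors at angles $0$, $2\pi/3$ and
$4\pi/3$. Let $b_k$ be $a_k$ rotated by $\pi/2$, and let $A,B\in\R^{3\times2}$
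have these vectors as rows. Our basic example is
\begin{equation}
\label{eq:example}
 Z_\star=\begin{pmatrix}A\\B\end{pmatrix},\qquad
 X_\star=\begin{pmatrix}A\\-B\end{pmatrix}.
\end{equation}

\begin{theorem}[Spurious minima without outliers]
\label{thm:clean}
Let $S=0$ and $b=\infty$.

\emph{(i)} There is a universal $c>0$ with the following property. Let $n=6m$,
and form $Z$ and $X_0$ by repeating each row of $Z_\star$ and $X_\star$ exactly
$m$ times. Then $\mu=\kappa=1$, $f(X_0)=n^2/\sqrt3>0.9\|M\|_1$, and
\[
 f(X)\ge f(X_0)+cn\,d(X,X_0)\qquad\text{whenever }d(X,X_0)\le cn.
\]
In particular, $f$ has a trap of depth $c^2n^2$.

\emph{(ii)} For every $r\ge2$ and $n\ge r+4$, the loss $f$ has a spurious local
minimizer for all $Z$ in a nonempty open subset of $\R^{n\times r}$.

\emph{(iii)} For every $r\ge2$ and $n_1,n_2\ge r+4$, the rectangular loss
$(U,V)\mapsto\|UV^\top-M\|_1$ on $\R^{n_1\times r}\times\R^{n_2\times r}$ has a
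spurious local minimizer for all $M$ in a nonempty relatively open set of
rank-$r$ matrices.

\emph{(iv)} For every $r\ge3$ and $n\ge r+9$, there is an entrywise nonnegative
$Z$ for which $f$ has an entrywise nonnegative spurious local minimizer. For
$(n,r)=(12,3)$, both matrices can be taken entrywise positive.
\end{theorem}

\begin{remark}[What changes in rank two]
Fix weights $|z_i|$ in rank one and split the rows into halves of total weights
$p$ and $q$. The entries of $M$ within the halves have absolute sum $p^2+q^2$,
which only ties the sum $2pq$ across the halves when $p=q$. When $p\ne q$, the
lighter half can be shrunk at a profit. In \eqref{eq:example}, each row has
absolute sum $2$ within its own half and only $\sqrt3$ across. Both halves are
then held in place with room to spare.
\end{remark}

\subsection{Randomly Located Outliers}

A standard model for robust PCA lets the outlier values be arbitrary and draws
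their locations at random. In this model, no choice of incoherent matrix
guarantees a benign landscape.

\begin{theorem}[Every incoherent matrix]
\label{thm:universal}
There is a universal constant $C$ such that the following holds. Let $n\ge2$, let
$Z$ have rank $r\ge1$, and suppose
\[
 C\mu r\sqrt{\frac{\kappa\log n}{n}}\le\tau\le\frac14.
\]
There is a fixed symmetric matrix $\widehat S$, with
$\widehat S_{ij}\in\{0,-2M_{ij}\}$, that has the following property. Let
$S_{ij}=\xi_{ij}\widehat S_{ij}$, where $\xi$ is symmetric and its entries with
$i\le j$ are independent Bernoulli$(\tau)$ variables. Then, with probability at
least $1-1/n$, the loss $f$ has a trap of depth $\tau^2/\{32\,\omega(Z)^2\}$.
\end{theorem}

For bounded $\mu,r,\kappa$, the rate $\tau$ may be of order $\sqrt{\log n/n}$.
Corollary~\ref{cor:outliers} then applies as well, so the global minimizers
recover $M$ while a spurious minimizer is also present.

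\subsection{Gaussian Factors and Independent Outliers}

The outlier values above were chosen using $Z$. For Gaussian factors this is
unnecessary.

\begin{theorem}[Gaussian factors]
\label{thm:gaussian}
For every $r\ge1$ there is $\tau_0>0$ such that the following holds for all fixed
$0<\beta\le\tau\le\tau_0$. Let $Z$ have independent $N(0,1)$ entries. Let $\xi$
be symmetric and independent of $Z$, with independent entries
$\xi_{ij}\in\{-1,0,1\}$ for $i\le j$ that satisfy
\[
 \Pr(\xi_{ij}\ne0)=\tau,\qquad\E\xi_{ij}=\beta.
\]
Let $S_{ij}=\xi_{ij}L_{ij}$ for any symmetric magnitudes $L_{ij}\ge5\log n$.
Then, with probability tending to one as $n\to\infty$, the loss $f$ has a trap of
depth $cn^2$, where $c>0$ depends only on $(r,\tau,\beta)$.
\end{theorem}

\begin{remark}[Interpretation]
The trap surrounds the \emph{folds} of $Z$, in which the rows on one side of a
hyperplane are reflected to the other side. Folding only increases inner
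products, so positive outliers support it. An arbitrarily small excess of
positive outliers is enough, and the resulting depth has the same order as
$\|M\|_1$.
\end{remark}

\section{COMPUTATION}
\label{sec:computation}

The traps show that initialization matters. Sharpness shows how accurate it needs
to be. Define the convex model
\[
 f_X(X')=\|XX^\top+(X'-X)X^\top+X(X'-X)^\top-Y\|_1.
\]
By \eqref{eq:lipschitz}, $|f(X')-f_X(X')|\le\|X'-X\|_{2,1}^2$. Call
$X\in\mathcal X_b$ \emph{stationary} if it minimizes $f_X$ over $\mathcal X_b$.
Every local minimizer is stationary. The next two consequences follow from the
standard argument for sharp composite problems \citep{charisopoulos2021}. Assume
the conditions of Corollary~\ref{cor:outliers}, and write $\omega=\omega(Z)$.

If $X$ is stationary, comparison with the nearest $ZQ$ gives
$f(X)\le f_X(ZQ)\le f(Z)+d(X,Z)^2$. By \eqref{eq:sharp-outliers}, either
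$XX^\top=M$ or
\[
 d(X,Z)\ge\frac1{3\omega}.
\]
This radius has the right order in Theorem~\ref{thm:clean}(i), where
$1/\omega\ge n/2$ and $d(X_0,Z)\le n$.

Next consider the prox-linear iteration
\[
 X^{k+1}\in\arg\min_{X'\in\mathcal X_b}
 \bigl\{f_{X^k}(X')+\|X'-X^k\|_{2,1}^2\bigr\},
\]
in which each step is a second-order cone program. The same comparison gives
$f(X^{k+1})\le f(Z)+2d(X^k,Z)^2$, and hence
\[
 d(X^{k+1},Z)\le6\omega\,d(X^k,Z)^2.
\]
Convergence is thus quadratic whenever $d(X^0,Z)\le1/(12\omega)$. By
\eqref{eq:omega}, a Frobenius distance of at most $\sigma_r/(12\sqrt{\mu r})$ from
a factor of $M$ suffices.

\section{DISCUSSION}

The factorized absolute loss is well conditioned in every rank. It is globally
sharp, and no spurious stationary point lies within distance of order
$1/\omega(Z)$ of the solution. Farther away it differs from the squared loss.
Spurious minima appear from rank two on, even for exact and perfectly incoherent
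data.

Several cases are not covered. We do not know whether Gaussian factors have traps
when there are no outliers or when the outlier signs are symmetric. The
nonnegative problem in rank two and factorizations with more than $r$ columns
also remain open. Finally, a trap shows that some initializations fail, but it
does not determine how often a random one does.

\appendix

\section{PROOFS OF THE SHARPNESS BOUNDS}

We rescale each row according to its share of the total residual. This turns the
entrywise $\ell_1$ norm into an operator norm, to which the following lemma
applies. Write $Z^+$ for the pseudoinverse.

\begin{lemma}[Alignment from an operator-norm bound]
\label{lem:procrustes}
If $X,Z\in\R^{n\times r}$ and $Z$ has rank $r$, then
\[
 \min_{Q\in O(r)}\|X-ZQ\|_F\le\sqrt3\,\|Z^+\|_F\,\|XX^\top-ZZ^\top\|_\op.
\]
\end{lemma}

\subsection{Proofs of Theorem~\ref{thm:sharp} and Corollary~\ref{cor:outliers}}

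\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $R=XX^\top-ZZ^\top$ and $e_i=\sum_j|R_{ij}|$. Fix $t>0$, and set
\[
 \rho=\|R\|_1+nt,\qquad p_i=(e_i+t)/\rho,\qquad
 D=\operatorname{diag}(p_1,\dots,p_n).
\]
The $p_i$ are positive and sum to one. Put $\widetilde X=D^{-1/2}X$ and
$\widetilde Z=D^{-1/2}Z$.

\paragraph{Step 1: Bound the rescaled residual.}
As in Schur's test, every $y\in\R^n$ satisfies
\[
 |y^\top D^{-1/2}RD^{-1/2}y|
 \le\sum_{i,j}\frac{|R_{ij}|}2\left(\frac{y_i^2}{p_i}+\frac{y_j^2}{p_j}\right)
 =\sum_i\frac{e_i}{p_i}y_i^2\le\rho|y|^2.
\]
Hence $\|\widetilde X\widetilde X^\top-\widetilde Z\widetilde Z^\top\|_\op\le\rho$.

\paragraph{Step 2: Bound the rescaled pseudoinverse.}
Let $W$ attain $\omega(Z)$. Then $(D^{1/2}W)^\top$ is a left inverse of
$\widetilde Z$. The pseudoinverse has the smallest Frobenius norm among left
inverses, so
\[
 \|\widetilde Z^+\|_F^2\le\sum_ip_i|w_i|^2\le\omega(Z)^2.
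\]

\paragraph{Step 3: Undo the scaling.}
Since $\sum_ip_i=1$, Cauchy--Schwarz gives
$\|X-ZQ\|_{2,1}\le\|\widetilde X-\widetilde ZQ\|_F$ for every $Q$.
Lemma~\ref{lem:procrustes} now yields $d(X,Z)\le\sqrt3\,\omega(Z)\rho$. Let
$t\to0$. The second inequality in \eqref{eq:sharp} follows from \eqref{eq:omega}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:outliers}]
Rotate $Z$ so that $H=X-Z$ has $\|H\|_{2,1}=d(X,Z)$. The entries of
$R=XX^\top-ZZ^\top$ satisfy
\[
 |R_{ij}|=|\ip{h_i}{x_j}+\ip{z_i}{h_j}|\le b(|h_i|+|h_j|).
\]
Their sum over the support of $S$ is thus at most $2\alpha nb\,d(X,Z)$. The
triangle inequality and Theorem~\ref{thm:sharp} give
\[
 f(X)-f(Z)\ge\|R\|_1-4\alpha nb\,d(X,Z)
 \ge\left(\frac1{\sqrt3}-\frac4{17}\right)\frac{d(X,Z)}{\omega(Z)}.
\]
The numerical factor exceeds $1/3$. The last claim follows from \eqref{eq:omega}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:procrustes}}

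\begin{proof}
Let $\varepsilon=\|XX^\top-ZZ^\top\|_\op$. After an orthogonal change of basis in
$\R^n$, write $Z=\binom{Z_1}{0}$ and $X=\binom{X_1}{X_2}$, with $Z_1,X_1$ of size
$r\times r$. Take polar decompositions $Z_1=FO$ and $X_1=GO'$, where $F\succ0$
and $G\succeq0$. For $Q=O^\top O'$,
\[
 \|X-ZQ\|_F^2=\|G-F\|_F^2+\|X_2\|_F^2.
\]
The blocks $G^2-F^2$, $X_2X_1^\top$ and $X_2X_2^\top$ of the residual each have
operator norm at most $\varepsilon$. Let $(\sigma_l,q_l)$ and $(t_k,u_k)$ be
orthonormal systems of eigenpairs of $F$ and $G$, in decreasing order.

The identity $G^2-F^2=G(G-F)+(G-F)F$ gives
\[
 u_k^\top(G^2-F^2)q_l=(t_k+\sigma_l)\,u_k^\top(G-F)q_l.
\]
Therefore
$\|G-F\|_F^2\le\sum_l|(G^2-F^2)q_l|^2/\sigma_l^2\le\varepsilon^2\|Z^+\|_F^2$.

The vectors $v_k=O'^\top u_k$ form an orthonormal basis of $\R^r$, and
$X_1^\top u_k=t_kv_k$. Thus $t_k|X_2v_k|\le\varepsilon$ and
$|X_2v_k|^2\le\varepsilon$. Weyl's inequality gives
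$\sigma_k^2\le t_k^2+\varepsilon$, so $\sigma_k^2|X_2v_k|^2\le2\varepsilon^2$.
Summing over $k$ gives $\|X_2\|_F^2\le2\varepsilon^2\|Z^+\|_F^2$.
\end{proof}

\section{PROOF OF THE OUTLIER-FREE RESULT}

\subsection{A Certificate and Two Ingredients}

Let $X\in\R^{n\times r}$ have rank $r$, and put
\[
 N_0=XX^\top,\qquad\mathcal Z=\{(i,j):(N_0)_{ij}=M_{ij}\}.
\]
A symmetric matrix $\Lambda$ is a \emph{certificate with margin $\theta>0$} if
\[
 \Lambda X=0,\qquad
 \Lambda_{ij}=\sign(N_0-M)_{ij}\ \text{ off }\mathcal Z,\qquad
 |\Lambda_{ij}|\le1-\theta\ \text{ on }\mathcal Z.
\]
The subgradient inequality, applied entry by entry, then gives for every $N$
\begin{equation}
\label{eq:gap}
 \|N-M\|_1-\|N_0-M\|_1\ge\ip\Lambda{N-N_0}+\theta\|(N-N_0)_{\mathcal Z}\|_1.
\end{equation}

In the example \eqref{eq:example}, we have $A^\top A=B^\top B=\frac32I_2$,
$\mathbf1^\top A=\mathbf1^\top B=0$, and
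\[
 AB^\top=\frac{\sqrt3}2J,\qquad
 J=\begin{pmatrix}0&-1&1\\1&0&-1\\-1&1&0\end{pmatrix}.
\]
It follows that $JB=\sqrt3A$ and $J^\top A=\sqrt3B$. The residual
$X_\star X_\star^\top-Z_\star Z_\star^\top$ has zero diagonal blocks and upper
right block $-\sqrt3J$. Define
\begin{equation}
\label{eq:certificate}
 \Lambda_\star=\begin{pmatrix}E&-J\\-J^\top&E\end{pmatrix},\qquad
 E=\frac{\sqrt3}2\mathbf1\mathbf1^\top-\sqrt3I_3.
\end{equation}
Since $EA=-\sqrt3A$ and $EB=-\sqrt3B$, we get $\Lambda_\star X_\star=0$. All
entries of $E$ are $\pm\sqrt3/2$. Thus $\Lambda_\star$ is a certificate with
margin $\theta=1-\sqrt3/2$. The set $\mathcal Z$ consists of the two diagonal
blocks and the entries that pair $a_k$ with $b_k$.

Call $N_0$ \emph{$r$-strict for $M$} if it has rank at most $r$ and is a strict
local minimizer of $\|N-M\|_1$ among all matrices of rank at most $r$, symmetric
or not.

\begin{lemma}[A second-order condition]
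\label{lem:second-order}
Let $\Lambda$ be a certificate. Suppose $\ip\Lambda{HK^\top}>0$ whenever
$\Delta=HX^\top+XK^\top$ is nonzero and vanishes on $\mathcal Z$. Then
$XX^\top$ is $r$-strict for $M$.
\end{lemma}

\begin{lemma}[Enlarging an example]
\label{lem:enlarge}
Let $N_0$ be $r$-strict for $M$. This remains true when a zero row or a zero
column is appended to both matrices. Moreover, $\operatorname{diag}(N_0,1)$ is
$(r+1)$-strict for $\operatorname{diag}(M,1)$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:clean}}

\begin{proof}
We prove the quantitative bound first and then extend the example.

\paragraph{Step 1: Prove part (i).}
The rows of $Z$ are unit vectors and $Z^\top Z=3mI_2$, so $\mu=\kappa=1$. Also
$f(X_0)=12\sqrt3m^2$ and $\|M\|_1=(12+6\sqrt3)m^2$. Repeating the rows and
columns of $\Lambda_\star$ gives a certificate $\Lambda$ for $X_0$ with the same
margin.

Let $\delta=d(X,X_0)\le m/4$, and rotate $X$ so that $H=X-X_0$ has
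$\|H\|_{2,1}=\delta$. Put $\rho=\|(XX^\top-X_0X_0^\top)_{\mathcal Z}\|_1$. Since
$\Lambda X_0=0$, inequality \eqref{eq:gap} gives
\begin{equation}
\label{eq:clean-gap}
 f(X)-f(X_0)\ge\ip\Lambda{HH^\top}+\theta\rho\ge\theta\rho-\delta^2.
\end{equation}

Multiply the two halves of $X_0$ by the matrices $Q_1,Q_2\in O(2)$ that best
align them with the halves of $X$, and call the result $X'$. Each half of $X_0$
has unit rows and Gram matrix $\frac32mI_2$, so its $\omega$ is at most $2/(3m)$.
Theorem~\ref{thm:sharp}, applied to each half, shows that
\[
 e:=\|X-X'\|_{2,1}\le\min\{\delta,\,2\rho/m\}.
\]
For a unit vector $y$, the rows $x$ of either half of $X_0$ satisfy
$\sum|\ip xy|\ge\sum\ip xy^2=\frac32m$. As $\|X'-X_0\|_{2,1}\le2\delta$, we obtain
\[
 \|Q_1-I\|_\op+\|Q_2-I\|_\op\le1/3.
\]
Thus $Q_1$ and $Q_2$ are rotations whose angles differ by some $\phi$ with
$|\phi|\le\pi/2$.

On the $6m^2$ entries of $\mathcal Z$ that join the two halves, $X_0X_0^\top$
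vanishes and $X'X'^\top$ has absolute value $|\sin\phi|$. By
\eqref{eq:lipschitz},
\[
 6m^2|\sin\phi|\le\rho+13me\le27\rho.
\]
Hence $\delta\le\|X-X_0Q_1\|_{2,1}\le e+3m|\phi|\le24\rho/m$. Substitution into
\eqref{eq:clean-gap} gives
\[
 f(X)-f(X_0)\ge\frac{\theta m\delta}{24}-\delta^2.
\]
This proves (i) for a small universal $c$, with
$\mathcal T=\{X:d(X,X_0)\le cn\}$.

\paragraph{Step 2: Check the second-order condition.}
Suppose $\Delta=HX_\star^\top+X_\star K^\top$ is nonzero and vanishes on
$\mathcal Z$. Use subscripts $l=1,2$ for the halves. Each half $X_l$ of $X_\star$
has full column rank, so $H_lX_l^\top+X_lK_l^\top=0$ forces $H_l=X_lG_l$ and
$K_l=-X_lG_l^\top$ for some square matrix $G_l$.

Subtracting $(X_\star G_1,-X_\star G_1^\top)$ from $(H,K)$ changes neither
$\Delta$ nor $\ip{\Lambda_\star}{HK^\top}$. We may therefore take $G_1=0$ and
write $G=G_2$. The remaining entries of $\mathcal Z$ give $b_k^\top Ga_k=0$ for
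$k=1,2,3$. Thus $G$ has three pairwise independent eigenvectors in $\R^2$, so
$G=tI_2$. Since $\Delta\ne0$, we have $t\ne0$, and
\[
 \ip{\Lambda_\star}{HK^\top}=-t^2\operatorname{tr}(B^\top EB)=3\sqrt3\,t^2>0.
\]
By Lemma~\ref{lem:second-order}, $X_\star X_\star^\top$ is $2$-strict for
$Z_\star Z_\star^\top$.

\paragraph{Step 3: Prove parts (ii) and (iii).}
For each stated size and rank, Lemma~\ref{lem:enlarge} gives a rank-$r$ matrix
$M$ and a matrix $N_0\ne M$ that is $r$-strict for it. In the square case both
are positive semidefinite. Let $\mathcal V$ be the closed set of matrices of rank
at most $r$. For part (ii), intersect it with the positive semidefinite cone.

Take a small closed ball around $N_0$ that excludes $M$. By compactness, on the
part of $\mathcal V$ in its boundary the loss exceeds its value at $N_0$ by a
fixed positive amount. Replacing $M$ by $M'$ changes the loss by at most
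$\|M-M'\|_1$ everywhere. Hence, for all $M'\in\mathcal V$ near $M$, the loss has
a local minimizer on $\mathcal V$ inside the ball. Its value is positive, while
the global minimum is zero. Any factorization of this matrix is a spurious local
minimizer of the factorized loss.

\paragraph{Step 4: Prove part (iv).}
Define two $12\times3$ matrices and a $12\times12$ matrix by
\[
 Z=\begin{pmatrix}2\mathbf1&Z_\star\\2\mathbf1&-Z_\star\end{pmatrix},\qquad
 X=\begin{pmatrix}2\mathbf1&X_\star\\2\mathbf1&-X_\star\end{pmatrix},\qquad
 \Lambda=\begin{pmatrix}\Lambda_\star&-\Lambda_\star\\
 -\Lambda_\star&\Lambda_\star\end{pmatrix}.
\]
Then $\Lambda$ is a certificate. Repeat Step~2 with the halves $\{(2,\pm a_k)\}$
and $\{(2,\pm b_k)\}$, each of which spans $\R^3$. The conditions on $G$ become
$(2,\pm b_k)^\top G(2,\pm a_k)=0$ for all $k$ and all four choices of signs. They
force $G=\operatorname{diag}(0,t,t)$, and then
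$\ip\Lambda{HK^\top}=12\sqrt3\,t^2>0$. So $XX^\top$ is $3$-strict for $ZZ^\top$.

Rotate $\R^3$ so that the first basis vector becomes $\mathbf1/\sqrt3$. Every
entry of $Z$ and $X$ is then at least $2/\sqrt3-1>0$. The operations of
Lemma~\ref{lem:enlarge} preserve nonnegativity of the factors and give the other
values of $(n,r)$.
\end{proof}

\subsection{Proofs of the Two Ingredients}

\begin{proof}[Proof of Lemma~\ref{lem:second-order}]
Suppose instead that matrices $N_k\ne N_0$ of rank at most $r$ converge to $N_0$
and have no larger loss. Let $t_k=\|N_k-N_0\|_F$. The matrix
$G_k=X^+N_k(X^+)^\top$ equals $I_r+O(t_k)$. For large $k$ it is invertible, so
\[
 N_k=N_k(X^+)^\top G_k^{-1}X^+N_k=(X+H_k)(X+K_k)^\top
\]
with $H_k,K_k=O(t_k)$. Pass to a subsequence along which
$(H_k,K_k)/t_k\to(H,K)$. Then $\Delta=HX^\top+XK^\top$ has unit Frobenius norm.
By \eqref{eq:gap},
\[
 0\ge\ip\Lambda{H_kK_k^\top}+\theta\|(N_k-N_0)_{\mathcal Z}\|_1.
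\]
Dividing by $t_k$ shows that $\Delta$ vanishes on $\mathcal Z$. Dropping the last
term and dividing by $t_k^2$ gives $\ip\Lambda{HK^\top}\le0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:enlarge}]
The first claim holds because deleting a row or column cannot increase rank. For
the second, let
$N=\left(\begin{smallmatrix}N_1&p\\q^\top&t\end{smallmatrix}\right)$ have rank at
most $r+1$ and be close to $\operatorname{diag}(N_0,1)$. The Schur complement
$N'=N_1-pq^\top/t$ has rank at most $r$ and is close to $N_0$. The loss at $N$ is
at least
\[
 \|N'-M\|_1-\frac{\|p\|_1\|q\|_1}{t}+\|p\|_1+\|q\|_1+|t-1|.
\]
This exceeds $\|N_0-M\|_1$ unless $p=0$, $q=0$, $t=1$ and $N'=N_0$.
\end{proof}

\section{PROOF OF THE RANDOM-SUPPORT RESULT}

We choose the halves at random and fix them at the end. Let $s_1,\dots,s_n$ be
independent uniform signs, independent of $\xi$. Let $X_0$ have rows
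$x_i=s_iz_i$, and put $\widehat S=X_0X_0^\top-M$. Call $(i,j)$ a \emph{cross
pair} if $s_i\ne s_j$. Then $\widehat S_{ij}=-2M_{ij}$ on cross pairs, and
$\widehat S_{ij}=0$ otherwise. Define
\[
 \chi_{ij}=(1-\xi_{ij})\mathbf1\{s_i\ne s_j\},\qquad
 \Gamma_{ij}=\bigl[\chi_{ij}-(1-\tau)\mathbf1\{s_i=s_j\}\bigr]\sign\ip{x_i}{x_j}.
\]

\begin{lemma}[Three concentration bounds]
\label{lem:concentration}
Let $\zeta=C_1\|Z\|_{2,\infty}\sqrt{n\log n}$ for a sufficiently large universal
$C_1$. With probability at least $1-1/n$ over $(s,\xi)$, the following hold.

\emph{(a)} $\|\Gamma X_0\|_{2,\infty}\le\zeta$.

\emph{(b)} For every $H$, the matrix $\Delta=HX_0^\top+X_0H^\top$ satisfies
$\sum_{\rm cross}(\xi_{ij}-\tau)|\Delta_{ij}|\ge-\zeta\|H\|_{2,1}$.

\emph{(c)} $\sum_{i,j}(1-s_is_j)(1-2\xi_{ij})|M_{ij}|
\ge(1-2\tau)\|M\|_1-\zeta\|Z\|_{2,1}$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:universal}}

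\begin{proof}
Fix $s$ for which the event of the lemma has conditional probability at least
$1-1/n$, and work on that event. Write $\omega=\omega(Z)=\omega(X_0)$. By
\eqref{eq:omega}, a sufficiently large $C$ ensures $\zeta\omega\le\tau/50$.

\paragraph{Step 1: Build the barrier.}
Let $\delta=d(X,X_0)$, and rotate $X$ so that $H=X-X_0$ has
$\|H\|_{2,1}=\delta$. The entries of $X_0X_0^\top-Y$ are
$2\chi_{ij}\ip{x_i}{x_j}$. With $\Delta$ as in the lemma,
\begin{align*}
 f(X)-f(X_0)+\delta^2
 &\ge\sum_{i,j}\chi_{ij}\sign(\ip{x_i}{x_j})\Delta_{ij}
   +\sum_{s_i=s_j}|\Delta_{ij}|+\sum_{\rm cross}\xi_{ij}|\Delta_{ij}|\\
 &\ge\ip\Gamma\Delta+\tau\sum_{s_i=s_j}|\Delta_{ij}|
   +\sum_{\rm cross}\xi_{ij}|\Delta_{ij}|\\
 &\ge\tau\|\Delta\|_1-3\zeta\delta.
\end{align*}
The last line uses (a) and (b). Theorem~\ref{thm:sharp} at $X_0$ gives
$\|\Delta\|_1\ge\delta/(\sqrt3\omega)-\delta^2$. Hence, for
$\delta\le\tau/(8\omega)$,
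\[
 f(X)-f(X_0)\ge\left(\frac1{\sqrt3}-\frac3{50}\right)\frac{\tau\delta}\omega
 -2\delta^2\ge\frac{\tau\delta}{4\omega}.
\]

\paragraph{Step 2: Compare with the true factor.}
The left side of (c) equals $f(X_0)-f(Z)$. Theorem~\ref{thm:sharp} with $X=0$
gives $\|M\|_1\ge\|Z\|_{2,1}/(\sqrt3\omega)$. If $W$ attains $\omega$, then also
$\omega\|Z\|_{2,1}\ge\operatorname{tr}(Z^\top W)\ge1$. Therefore
\[
 f(X_0)-f(Z)\ge\left(\frac1{2\sqrt3}-\frac1{200}\right)\frac{\|Z\|_{2,1}}\omega
 \ge\frac1{4\omega^2}.
\]
The set $\{X:d(X,X_0)\le\tau/(8\omega)\}$ is thus a trap of depth
$\tau^2/(32\omega^2)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:concentration}}

\begin{proof}
Let $b_0=\|Z\|_{2,\infty}$. For (a), note that
$\sign(\ip{x_i}{x_j})x_j=s_i\sign(M_{ij})z_j$. Given $s_i$, the vectors
$\Gamma_{ij}x_j$ with $j\ne i$ are therefore independent and centered, with norm
at most $b_0$. The norm of their sum has mean at most $b_0\sqrt n$. The bounded
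differences inequality and a union bound over $i$ give (a), since the diagonal
term adds at most $b_0$.

For (c), apply Hoeffding's inequality to each row, given $s_i$. The terms with
$j\ne i$ are independent, have means $(1-2\tau)|M_{ij}|$, and are bounded by
$2b_0|z_i|$. The diagonal term costs at most $b_0|z_i|$. Sum over $i$.

For (b), condition on $s$ and define
\[
 V=\sup_{\|H\|_{2,1}\le1}
 \Bigl|\sum_{i<j\ \rm cross}(\xi_{ij}-\tau)|\Delta_{ij}|\Bigr|.
\]
Let $\varepsilon_{ij}=\varepsilon_{ji}$ be independent uniform signs. The
contraction principle \citep[Theorem~4.12]{ledoux1991} states that, for a bounded
set $T$, $q\ge1$, and $1$-Lipschitz functions $\varphi_k$ vanishing at zero,
\[
 \Bigl\|\sup_{t\in T}\Bigl|\sum_k\varepsilon_k\varphi_k(t_k)\Bigr|\Bigr\|_{L^q}
 \le2\Bigl\|\sup_{t\in T}\Bigl|\sum_k\varepsilon_kt_k\Bigr|\Bigr\|_{L^q}.
\]
Symmetrize and apply this with $\varphi_{ij}(t)=\xi_{ij}|t|$. For $q\ge2$,
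Khintchine's inequality in Euclidean space then gives
\[
 \|V\|_{L^q}\le4\Bigl\|\max_i\Bigl|\sum_{j:s_j\ne s_i}\varepsilon_{ij}x_j\Bigr|
 \Bigr\|_{L^q}\le4n^{1/q}b_0\sqrt{qn}.
\]
Take $q=3\log n$. By Markov's inequality, $V$ is at most a universal multiple of
$b_0\sqrt{n\log n}$, except with probability $n^{-3}$. For large $C_1$, parts (a)
and (c) also fail with probability at most $n^{-3}$ each.
\end{proof}

\section{PROOF OF THE GAUSSIAN RESULT}

All folds have the same loss to leading order, so we build a barrier around the
whole family. A certificate and Theorem~\ref{thm:sharp} reduce the problem to
rigid motions of the two halves. Those motions can be evaluated explicitly.

\subsection{Folds and a Uniform Law of Large Numbers}

Take $\tau_0\le1/3$, and set
\[
 \gamma=1-\tau-\beta>0,\qquad\theta=\frac{2\beta}{1-\tau}\in(0,1].
\]
For $R=XX^\top-M$, define
\[
 g(X)=\sum_{\xi_{ij}=0}|R_{ij}|-\sum_{i,j}\xi_{ij}R_{ij}.
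\]
Then $f(X)-f(Z)\ge g(X)$, with equality if every $|R_{ij}|\le5\log n$. Also,
$|g(X)-g(X')|\le\|XX^\top-X'X'^\top\|_1$.

For a unit vector $u$, let $s_i(u)=1$ if $\ip{z_i}u\ge0$, and $s_i(u)=-1$
otherwise. These signs divide the rows into two \emph{sides}. For $Q\in O(r)$ with
$Qu=-u$, let $X(u,Q)$ have rows $z_i$ on the positive side and $Qz_i$ on the
negative side. With $P_u=I-2uu^\top$, the fold along $u$ is $X(u)=X(u,P_u)$. It
depends continuously on $u$, so
\[
 \mathcal F=\{X(u)O:|u|=1,\ O\in O(r)\}
\]
is compact. At $X(u)$, we have $R_{ij}=0$ within a side and
$R_{ij}=2|\ip{z_i}u\ip{z_j}u|\ge0$ across the sides. Define
\[
 \Lambda_{ij}(u)=\begin{cases}
 -\xi_{ij},&\xi_{ij}\ne0,\\
 1,&\xi_{ij}=0,\ s_i(u)\ne s_j(u),\\
 -(1-\theta),&\xi_{ij}=0,\ s_i(u)=s_j(u).
 \end{cases}
\]
The choice of $\theta$ gives $\E\{\Lambda_{ij}(u)\mid Z\}=-\gamma s_i(u)s_j(u)$.

Finally, for independent $z,z'\sim N(0,I_r)$ and $Qv=-v$, put
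\begin{equation}
\label{eq:population}
\begin{gathered}
 U=2|\ip zv\ip{z'}v|,\qquad T=\ip z{(Q-P_v)z'},\\
 G(v,Q)=G_*+\frac{1-\tau}2\,\E(|T|-U)_+,\qquad G_*=\frac{2\gamma}\pi.
\end{gathered}
\end{equation}

\begin{lemma}[Uniform bounds]
\label{lem:uniform}
There are $c,C>0$ depending only on $r$, and a sequence $\varepsilon_n\to0$, such
that the following hold with probability tending to one. They hold simultaneously
for all unit vectors $u,v$ and all $Q\in O(r)$ with $Qv=-v$.

\emph{(a)} $\|Z\|_{2,\infty}^2\le\frac52\log n$, $\|Z\|_{2,1}\le Cn$, and
$\max_i\sum_j|\xi_{ij}||z_j|\le C\tau n$.

\emph{(b)} Each side $I$ of $u$ satisfies
$\sum_{j\in I}z_jz_j^\top/|z_j|\succeq cnI_r$.

\emph{(c)} $\sum_{j:s_j(u)\ne s_j(v)}|z_j|\le(C|u-v|+\varepsilon_n)n$.

\emph{(d)} $\|\Lambda(u)X(u)\|_{2,\infty}\le\varepsilon_nn$.

\emph{(e)} $|g(X(v,Q))-n^2G(v,Q)|\le\varepsilon_nn^2$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:gaussian}}

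\begin{proof}
Work on the event of Lemma~\ref{lem:uniform}. Constants $c,C$ depend only on $r$
and may change from line to line. Fix a small $\eta>0$, depending on
$(r,\tau,\beta)$, and then take $n$ large. Distances to $\mathcal F$ are measured
in $\|\cdot\|_{2,1}$. We claim that
\begin{equation}
\label{eq:barrier}
 \operatorname{dist}(X,\mathcal F)=\eta n
 \quad\Longrightarrow\quad g(X)>(G_*+\eta^2)n^2.
\end{equation}
Suppose some $X$ violates this. After rotating it, we may write $X=X_0+H$ with
$X_0=X(u)$ and $\|H\|_{2,1}=\eta n$. Let $\Delta=XX^\top-X_0X_0^\top$.

\paragraph{Step 1: Bound the residual within the sides.}
Let $\rho$ be the sum of $|\Delta_{ij}|$ over pairs with $\xi_{ij}=0$ and
$s_i(u)=s_j(u)$. The subgradient inequality and (d) give
\[
 g(X)-g(X_0)\ge\ip{\Lambda(u)}\Delta+\theta\rho
 \ge\theta\rho-\eta^2n^2-2\varepsilon_n\eta n^2.
\]
By (e), $g(X_0)\ge(G_*-\varepsilon_n)n^2$. Hence $\rho\le3\eta^2n^2/\theta$.

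\paragraph{Step 2: Show that each side moves almost rigidly.}
Let $I$ be a side of $u$, and put $d_I=d(X_I,Z_I)\le\eta n$. Let $K$ be the matrix
in (b). The rows $w_j=K^{-1}z_j/|z_j|$ show that $\omega(Z_I)\le1/(cn)$.
Theorem~\ref{thm:sharp} therefore gives
\[
 \sum_{i,j\in I}|\Delta_{ij}|=\|X_IX_I^\top-Z_IZ_I^\top\|_1\ge cnd_I.
\]
If $e_i$ are the norms of the row errors after the best alignment on $I$, then
$|\Delta_{ij}|\le e_i|z_j|+|z_i|e_j+e_ie_j$. By (a), the pairs with
$\xi_{ij}\ne0$ contribute at most $C\tau nd_I+d_I^2$. Choose $\tau_0$ small in
terms of $r$, and take $\eta$ small. Then $\rho\ge cnd_I$, so
$d_I\le C\eta^2n/\theta$. Thus the best alignments $Q_+,Q_-\in O(r)$ satisfy
\begin{equation}
\label{eq:rigid}
 \sum_{s_i(u)=1}|x_i-Q_+z_i|+\sum_{s_i(u)=-1}|x_i-Q_-z_i|\le C\eta^2n/\theta.
\end{equation}
By (b), $\sum_{j\in I}|Fz_j|\ge cn\|F\|_\op$ for every $r\times r$ matrix $F$.
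Since $d_I\le\eta n$ and $\|H\|_{2,1}=\eta n$, it follows that
$\|Q_+-I_r\|_\op+\|Q_--P_u\|_\op\le C\eta$.

\paragraph{Step 3: Move the folding hyperplane.}
Put $Q=Q_+^\top Q_-$, so that $\|Q-P_u\|_\op\le C\eta$. For small $\eta$ we have
$\det Q=-1$, so $Qv=-v$ for some unit vector $v$. Since
\[
 2|v-\ip uvu|=|(P_u-Q)v|\le C\eta,
\]
we can choose the sign of $v$ so that $|u-v|\le C\eta$.

If $s_j(u)\ne s_j(v)$, then $|\ip{z_j}u|\le|u-v||z_j|$, and hence
$|(Q-I_r)z_j|\le C\eta|z_j|$. By (c), moving these rows to the other side costs
at most $C\eta^2n$ in total. Together with \eqref{eq:rigid}, this gives
\begin{equation}
\label{eq:reduction}
 \|XQ_+-X(v,Q)\|_{2,1}\le C\eta^2n/\theta.
\end{equation}
Let $\phi=\|Q-P_v\|_\op$, which is at most $C\eta$. Then
\[
 \eta n=\operatorname{dist}(X,\mathcal F)\le C\eta^2n/\theta+\phi\|Z\|_{2,1}.
\]
For small $\eta$, we conclude that $c\eta\le\phi\le C\eta$.

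\paragraph{Step 4: Evaluate the remaining rotation.}
Both $Q-P_v$ and its transpose annihilate $v$. The variables $T$ and $U$ in
\eqref{eq:population} are therefore independent. Let $N,N'$ be independent
standard normal variables. By a singular value decomposition, $T$ has the law of
$\phi NN'$ plus an independent symmetric variable. Thus
$\Pr(|T|\ge\phi)\ge\frac12\Pr(|NN'|\ge1)$. Conditioning on one normal factor of
$U$ gives
\[
 \Pr(U\le\phi/2)\ge c\int_\phi^1\frac\phi t\,dt=c\phi\log(1/\phi).
\]
Hence $G(v,Q)\ge G_*+c\eta^2\log(1/\eta)$ for small $\eta$. By (e),
\eqref{eq:lipschitz} and \eqref{eq:reduction},
\[
 \frac{g(X)}{n^2}\ge G_*+c\eta^2\log(1/\eta)-\frac{C\eta^2}\theta-\varepsilon_n.
\]
For small $\eta$ and large $n$, the right side exceeds $G_*+\eta^2$. This
contradiction proves \eqref{eq:barrier}.

\paragraph{Step 5: Identify the trap.}
Let $\mathcal T=\{X:\operatorname{dist}(X,\mathcal F)\le\eta n\}$, and take any
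$X_0\in\mathcal F$. It has the same row norms as $Z$, so by (a) its residual
entries satisfy $|R_{ij}|\le5\log n$. Hence
\[
 f(X_0)-f(Z)=g(X_0)\le(G_*+\varepsilon_n)n^2.
\]
By \eqref{eq:barrier}, $f\ge f(X_0)+\eta^2n^2/2$ on $\partial\mathcal T$. On all of
$\mathcal T$, part (e) and \eqref{eq:lipschitz} give
\[
 f-f(Z)\ge(G_*-C\eta-\varepsilon_n)n^2\ge\eta^2n^2/2.
\]
Thus $\mathcal T$ is a trap of depth $\eta^2n^2/2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:uniform}}

\begin{proof}
The first two bounds in (a) follow from the chi-squared tail and the law of large
numbers. The latter also gives $\sum_j|z_j|^2\le Cn$. Conditional on such a $Z$,
Hoeffding's inequality shows that a row sum in (a) exceeds its mean by $\tau n$
with probability exponentially small in $n$. A union bound over rows completes
(a).

\paragraph{Fixed parameters.}
Parts (b) and (c) follow from the law of large numbers. The means of their
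summands are $(\E|z|/2r)I_r$ and $\E|z|\arccos(\ip uv)/\pi$.

For (d), let $x_j$ be the rows of $X(u)$. Row $i$ of $\Lambda(u)X(u)$ has
conditional mean $-\gamma s_i(u)\sum_js_j(u)x_j$. This is $o(n)$ in probability,
because the vectors $s_j(u)x_j$ are independent and centered. Hoeffding's
inequality controls the deviations for all $i$ at once. The same argument applies
if $s_i(u)$ is replaced by either fixed sign in the definition of row $i$.

For (e), two summands of $g(X(v,Q))$ are independent unless they share an index,
so the variance is $O(n^3)$. A pair within a side contributes zero. A pair
$i\ne j$ lies across the sides with probability $1/2$, and then $R_{ij}$ has the
law of $U+T$. Its mean contribution is therefore
\[
 \tfrac12\{(1-\tau)\E|U+T|-\beta\E U\}.
\]
Since $T$ is symmetric and independent of $U\ge0$, we have
$\E|U+T|=\E U+\E(|T|-U)_+$. As $\E U=4/\pi$, the mean contribution is $G(v,Q)$.

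\paragraph{Uniformity.}
Fix $\varepsilon\in(0,1/2)$, and take finite $\varepsilon$-nets of the compact
parameter sets. If $|u-u_0|\le\varepsilon$, then $s_j(u)=s_j(u_0)$ unless
$|\ip{z_j}{u_0}|\le\varepsilon|z_j|$. With probability tending to one, for every
net point $u_0$ these exceptional rows contribute at most $C\varepsilon n$ to
$\sum_j|z_j|$.

Passing to the nearest net point therefore changes the sums in (b) and (c) by at
most $C\varepsilon n$. The same is true of each row in (d), with its own sign
$s_i(u)$ held fixed. It changes $X(v,Q)$ by at most $C\varepsilon n$ in
$\|\cdot\|_{2,1}$, and hence $g$ by at most $C\varepsilon n^2$. It changes $G$ by
at most $C\varepsilon$. Letting $\varepsilon$ decrease to zero sufficiently slowly
with $n$ completes the proof.
\end{proof}

\end{document}
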